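\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\Rb}{\mathbb{R}}

\begin{document}
\title[Error bounds for learned gradient flows]
{A short proof of the error bounds for neural network modeling of gradient flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A dynamical model is trained at finitely many times, but is expected to be accurate at all of them. For gradient flows learned by optimal control neural networks (OCN), Tian, Ganapathysubramanian and Liu bounded the errors in the solution and in the vector field by the training loss and the sampling step. We give a short, self-contained proof of their theorem. The energy identity controls the speed of a gradient flow by the distance between its endpoints, and both bounds then follow from a single Taylor inequality. The constants are explicit, the sampling may be nonuniform, and the control set need not be bounded.
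\end{abstract}

\maketitle

\section{Introduction}

When a differential equation is fitted to snapshots of a trajectory, the training loss records only the misfit at the observation times. One would like it to certify the solution between those times, and the vector field as well. This note is about how little is needed to obtain such a certificate for gradient flows.

{\bf Error bounds for OCN.}
Tian, Ganapathysubramanian and Liu \cite{TGL23} learn the system $\dot x=-\nabla f(x)$ by replacing $f$ with a neural network and minimizing the squared misfit $J$ to data sampled with step $\Delta t$. Their main result \cite[Theorem 2]{TGL23} says that the error in the solution is $O(\sqrt J+(\Delta t)^2)$, and that the error in the vector field at the data points is $O(\sqrt J/\Delta t+\Delta t)$.

{\bf The existing proof.}
The only earlier proof we know is \cite[Appendix B]{TGL23}. It integrates a differential inequality for the error, as in Gronwall's lemma, and splits the forcing term into three parts. Two of them are controlled by an absorption argument. The third is split into four more by comparing both flows with Euler steps. The vector field requires another four-term splitting. The Euler estimates used there also omit a factor, the speed of the flow, which a complete proof has to bound (see Section \ref{ex}).

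{\bf A shorter route.}
The loss already controls the error at every observation time, so there is no need to propagate the error along the flow. Our argument has two steps.
\begin{enumerate}
\item By the energy identity, the speed of a gradient flow is at most a constant times the distance between its endpoints. Applied to the true flow and to the learned flow, this bounds the Taylor remainder of their difference $e$.
\item Expanding $e$ at a maximum point of $\|e\|$ gives the solution bound. Expanding it at an arbitrary point gives the vector field bound.
\end{enumerate}

In comparison with \cite{TGL23}, we gain the following.
\begin{itemize}
\item The proof uses no Gronwall argument, time discretization or nested splitting, and it quotes nothing beyond calculus.
\item The constants depend only on the two Lipschitz constants and on the first and last observations. The control set plays no role.
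\item The vector field bound holds along the whole trajectory, and unequal time steps need no separate treatment.
\end{itemize}

\subsection{Further related works}
Convergence of dynamics discovery by linear multistep methods is analyzed in \cite{KD21,DGYZ22}. Estimates in the direction opposite to ours, from velocity errors to trajectory errors, are developed in \cite{FM26}.

{\bf Sampling inequalities.}
The ideas in step (2) are classical. A function that is small on a grid and has a bounded higher derivative is small everywhere; see \cite{WR05} and the survey \cite{RSZ10}. Our bound on $\dot e$ is the usual Taylor proof of Landau's inequality \cite{L13}. In dynamics discovery, the closest work we know is that of Liu and Gu \cite{LG26}. They use sampling inequalities to extend grid estimates for multistep methods to the whole trajectory, assuming Sobolev bounds on the error along it. Here the required regularity bound is derived from the data.

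{\bf Gradient flow estimates.}
Step (1) is related to the regularization estimates for gradient flows of semiconvex functionals \cite{AGS05,MS20}, which bound the speed at the final time by a distance from the initial point. We need a bound at all times, and prove it directly.

Section \ref{method} recalls the method, and Section \ref{ea} states the error bounds. Two examples follow in Section \ref{ex}, and Section \ref{disc} discusses the scope of the argument. The appendices contain the complete proofs.

\section{Method}\label{method}
We recall the parts of OCN that enter the error analysis. All norms are Euclidean.

\subsection{Problem setup}
An unknown function $f:\Rb^d\to\Rb$ generates the trajectory
\begin{equation}\label{gf}
\dot x(t)=-\nabla f(x(t)),\qquad x(0)=x_0 .
\end{equation}
The data are the times $0=t_0<t_1<\dots<t_n=T$ and the states $x_i=x(t_i)$. We write $\Delta t=\max_i(t_{i+1}-t_i)$, so that $\Delta t\le T$.

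\subsection{Neural network approximation}
A network $G(\cdot,\theta)$ stands in for $f$, with $\theta$ in a control set $\mathcal A\subset\Rb^N$. It generates the learned trajectory
\begin{equation}\label{nn}
\dot y(t)=-\partial_yG(y(t),\theta),\qquad y(0)=x_0 .
\end{equation}

\subsection{Loss function}
The misfit between the two trajectories is measured by
\begin{equation}\label{loss}
J(\theta)=\sum_{i=1}^n\|y(t_i)-x_i\|^2 .
\end{equation}
In \cite{TGL23}, gradient descent on $J$ produces iterates $\theta_k\in\mathcal A$. Our estimates hold for every $\theta\in\mathcal A$, however it was found.

\section{Error analysis}\label{ea}
We keep the two regularity hypotheses of \cite{TGL23}, where $L_G$ is denoted $L_{G_y}$.

{\bf Assumption 1.} The function $f$ is $C^1$, and its gradient is $L_f$-Lipschitz on $\Rb^d$.

{\bf Assumption 2.} The function $G$ is $C^1$ on $\Rb^d\times\Rb^N$, and $\partial_yG(\cdot,\theta)$ is $L_G$-Lipschitz on $\Rb^d$ for each $\theta\in\mathcal A$.

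Under these hypotheses, (\ref{gf}) and (\ref{nn}) have unique $C^1$ solutions on $[0,T]$. Set
\[
K_f=\frac1T+2L_f,\qquad K_G=\frac1T+2L_G,\qquad
\Lambda=\frac{L_fK_f+L_GK_G}{4}\,\|x_n-x_0\| .
\]

\begin{theorem}\label{main}
Under Assumptions 1 and 2, suppose that $L_G\Delta t\le\frac12$. Then every $\theta\in\mathcal A$ satisfies
\begin{equation}\label{sol}
\max_{t\in[0,T]}\|x(t)-y(t)\|\le\frac54\sqrt{J(\theta)}+\Lambda(\Delta t)^2
\end{equation}
and
\begin{equation}\label{vf}
\max_{t\in[0,T]}\|\nabla f(x(t))-\partial_yG(x(t),\theta)\|
\le7\bigg(\frac{\sqrt{J(\theta)}}{\Delta t}+\Lambda\Delta t\bigg).
\end{equation}
\end{theorem}

Appendix \ref{pf-main} gives the proof. Taking $\theta=\theta_k$, and $t=t_i$ in (\ref{vf}), we recover both assertions of \cite[Theorem 2]{TGL23}:
\begin{align*}
\max_{t\in[0,T]}\|x(t)-y(t)\|&\le C_1\Big(\sqrt{J(\theta_k)}+(\Delta t)^2\Big),\\
\max_{0\le i\le n}\|\nabla f(x_i)-\partial_yG(x_i,\theta_k)\|&\le C_2\bigg(\frac{\sqrt{J(\theta_k)}}{\Delta t}+\Delta t\bigg),
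\end{align*}
with $C_1=\max\{5/4,\Lambda\}$ and $C_2=7\max\{1,\Lambda\}$. That theorem assumes in addition that $\mathcal A$ is bounded, and lets the constants depend on the data, $\mathcal A$, $L_f$ and $L_G$. The constants here are independent of $k$ and $\mathcal A$, and do not change when the sampling of $[0,T]$ is refined.

\begin{remark}
If $\mathcal A$ is bounded and $L_G>0$, the dependence on $T$ can be traded for dependence on $B=\sup_{\theta\in\mathcal A}\|\partial_yG(x_0,\theta)\|<\infty$. Indeed, if $L_GT\le\frac12$, then $\max\|\dot y\|\le B+\frac12\max\|\dot y\|$, so $\|x_n-x_0\|/T\le2B+\sqrt J/\Delta t$. The last term contributes at most $(L_f+L_G)\sqrt J/(8L_G)$ to $\Lambda(\Delta t)^2$. Otherwise $1/T<2L_G$.
\end{remark}

For equally spaced times, \cite[Theorem 3]{TGL23} removes the factor $1/\Delta t$ from the vector field bound by including difference quotients in the loss, with a weight $\omega>0$:
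\[
\tilde J(\theta)=J(\theta)+\omega\sum_{i=0}^{n-1}
\bigg\|\frac{x_{i+1}-x_i}{\Delta t}+\partial_yG(y(t_i),\theta)\bigg\|^2 .
\]
This variant follows from the same estimates.

\begin{theorem}\label{var}
In the setting of Theorem \ref{main}, let $t_i=i\Delta t$. Then (\ref{sol}) holds with $\tilde J$ in place of $J$, and
\[
\max_{t\in[0,T]}\|\nabla f(x(t))-\partial_yG(x(t),\theta)\|
\le\big(\omega^{-1/2}+6L_G\big)\sqrt{\tilde J(\theta)}+13\Lambda\Delta t .
\]
\end{theorem}

See Appendix \ref{pf-var} for the derivation.

\section{Examples}\label{ex}
The following examples explain why a bound on the speed is needed and why it has to use the gradient structure. Neither is used in the proofs.

\subsection{Linear gradient flow}
Let $d=n=1$, $T=\Delta t=h\le\frac12$ and $x_0=a>0$. Take
\[
f(x)=\frac{x^2}{2},\qquad G(y,\theta)=\theta y,\qquad \theta=\frac{a(1-e^{-h})}{h},
\]
with $L_f=L_G=1$. Then $x(t)=ae^{-t}$, $y(t)=a-\theta t$ and $J(\theta)=0$. As $h\to0$, we have $\Lambda\to a/2$ and
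\[
|x(h/2)-y(h/2)|=\frac a2\big(1-e^{-h/2}\big)^2\sim\frac{ah^2}{8},\qquad
|f'(x_0)-\theta|\sim\frac{ah}{2}.
\]
So the powers of $\Delta t$ multiplying $\Lambda$ in Theorem \ref{main} cannot be raised.

The second quantity equals the Euler truncation error $|f'(x_0)+(x_1-x_0)/h|$. In \cite[(B.11)]{TGL23} this error is bounded by $L_fh/2$, which fails for large $a$. The missing factor is the speed. The omission affects the explicit constants in that proof, but the theorem stated there is correct, as Theorem \ref{main} shows.

\subsection{Rotation}
Replace (\ref{gf}) by $\dot x=2\pi Q(x-c)$, where $Q$ is the quarter turn of $\Rb^2$ and $c\in\Rb^2$. Take $x_0=0$, $t_i=i$, $G\equiv0$ and $L_G=\frac12$. For every $c$, the true field is $2\pi$-Lipschitz, all observed states are zero, and $J=0$. Yet $\max\|x-y\|=2\|c\|$ is arbitrarily large. Thus, without the gradient structure, no constant depending only on the data, the network and the Lipschitz constants can work. This is the familiar aliasing effect; see \cite[Section 3.3]{SS24} for lower bounds based on flows that agree at all sampling times.

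\section{Discussion}\label{disc}
The OCN error bounds are interpolation estimates for the curve $x-y$, and the gradient structure serves only to bound the speeds by the data. For general Lipschitz systems, the argument from (\ref{taylor}) onward still applies with $r=M(\Delta t)^2/8$ and $M=L_f\max\|\dot x\|+L_G\max\|\dot y\|$, where $L_f$ and $L_G$ now denote the Lipschitz constants of the two fields. If the loss is summed over several trajectories or batches, Theorem \ref{main} applies to each of them separately.

Like the bounds of \cite{TGL23}, ours concern exact solutions and noise-free observations. They do not assert that training makes $J$ small.

\appendix

\section{Proof of Theorem \ref{main}}\label{pf-main}

\begin{lemma}\label{speed}
Let $\dot z=-\nabla g(z)$ on $[0,T]$, where $g\in C^1(\Rb^d)$ has an $L$-Lipschitz gradient. Put $K=1/T+2L$ and $D=\|z(T)-z(0)\|$. Then $\|\dot z\|\le2KD$ on $[0,T]$, and $\dot z$ is $2LKD$-Lipschitz.
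\end{lemma}

\begin{proof}
Let $V=\max\|\dot z\|$ and $w=\|\dot z\|^2=-\frac{d}{dt}g(z)$. Since $\|\dot z(s)-\dot z(t)\|\le L\|z(s)-z(t)\|$, the velocity $\dot z$ is $LV$-Lipschitz, and almost everywhere $\|\ddot z\|\le L\|\dot z\|$, hence $|\dot w|\le2Lw$. On the segment from $z(0)$ to $z(T)$ we have $\|\nabla g\|\le V+LD\le V+KD$. Therefore
\begin{align*}
V^2\le\min w+\int_0^T|\dot w|\,dt&\le K\int_0^Tw\,dt\\
&=K\big(g(z(0))-g(z(T))\big)\le KD\,(V+KD).
\end{align*}
If $V>2KD$, the right side would be less than $\frac34V^2$. So $V\le2KD$.
\end{proof}

Write $e=x-y$, $h=\Delta t$ and $\varepsilon=\sqrt{J(\theta)}$. Then $\|e(t_i)\|\le\varepsilon$ for $0\le i\le n$, and in particular $\|y(T)-y(0)\|\le\|x_n-x_0\|+\varepsilon$. By Lemma \ref{speed} for $x$ and for $y$, the function $\dot e$ is Lipschitz with constant
\[
M=8\Lambda+2L_GK_G\,\varepsilon .
\]
Since $L_Gh\le\frac12$ and $K_Gh\le2$, Taylor's formula gives, for $s,t\in[0,T]$ with $|s-t|\le h/2$,
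\begin{equation}\label{taylor}
\|e(s)-e(t)-(s-t)\dot e(t)\|\le\frac{Mh^2}{8}\le\Lambda h^2+\frac\varepsilon4=:r .
\end{equation}

{\bf The solution.} Let $t$ maximize $\|e\|^2$ on $[0,T]$, and let $s$ be a nearest observation time, so that $|s-t|\le h/2$. If $t$ is an endpoint then $s=t$, and otherwise $e(t)\cdot\dot e(t)=0$. In either case $(s-t)\dot e(t)$ is orthogonal to $e(t)$. By (\ref{taylor}),
\[
\max\|e\|=\|e(t)\|\le\|e(t)+(s-t)\dot e(t)\|\le\|e(s)\|+r\le\varepsilon+r .
\]
This is (\ref{sol}).

{\bf The vector field.} Now let $t\in[0,T]$ be arbitrary. Since $h\le T$, there is $s\in[0,T]$ with $|s-t|=h/2$. Then (\ref{taylor}) gives
\[
\frac h2\|\dot e(t)\|\le2\max\|e\|+r\le2\varepsilon+3r .
\]
As $\dot e=\partial_yG(y,\theta)-\nabla f(x)$, Assumption 2 yields
\begin{equation}\label{field}
\|\nabla f(x(t))-\partial_yG(x(t),\theta)\|\le\|\dot e(t)\|+L_G\|e(t)\| .
\end{equation}
The right side is at most
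\[
\frac{4\varepsilon+6r}{h}+\frac{\varepsilon+r}{2h}=\frac{49}{8}\,\frac{\varepsilon}{h}+\frac{13}{2}\,\Lambda h ,
\]
which proves (\ref{vf}). \qed

\section{Proof of Theorem \ref{var}}\label{pf-var}
The first claim holds because $J\le\tilde J$. For the second, keep the notation of Appendix \ref{pf-main} and put $q_i=(x_{i+1}-x_i)/h$ for $0\le i<n$. By Lemma \ref{speed}, $\dot x$ is $8\Lambda$-Lipschitz, so
\[
\|\dot e(t_i)\|\le\|\dot x(t_i)-q_i\|+\|q_i+\partial_yG(y(t_i),\theta)\|
\le4\Lambda h+\sqrt{\tilde J(\theta)/\omega}.
\]
For $t\in[t_i,t_{i+1}]$, the Lipschitz bound on $\dot e$ and (\ref{sol}) give
\[
\|\dot e(t)-\dot e(t_i)\|\le Mh\le8\Lambda h+4L_G\varepsilon,\qquad
L_G\|e(t)\|\le\tfrac54L_G\varepsilon+\tfrac12\Lambda h .
\]
Insert these three bounds into (\ref{field}) and use $\varepsilon\le\sqrt{\tilde J(\theta)}$. \qed

\end{document}
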